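\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,parskip,geometry,cite,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\allowdisplaybreaks

\title{\LARGE\bf The Exact Limit of Accelerated Learning with Discrete-Time High-Order Tuners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the fastest worst-case parameter convergence that a tuner of any order can achieve under persistent excitation. For excitation level $\mu$ over windows of length $T$, the best dimension-free convergence factor is the number $\rho$ for which the $T\times T$ matrix $(\rho^{|i-j|})$ has largest eigenvalue $T(1-\mu)$. An explicit tuner of order $T-1$ with negative momentum attains it. For weak excitation, the best exponent per unit of accumulated excitation is $3T/(T^2-1)$, even with a single output, and no time-invariant linear tuner of lower order attains it. For long windows it exceeds the exponent of optimally tuned gradient descent by between $18$ and $22$ percent.
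\end{abstract}

\section{Introduction}

An adaptive estimator learns its parameters from regressors that it does not choose. Persistent excitation guarantees that it can do so exponentially fast \cite{GS,AJ}, at a rate that depends on the adaptive law. High-order tuners, which pass the gradient through additional dynamics, offer a much larger family of laws than gradient descent. This paper asks which member of that family learns fastest, and what its order must be.

High-order tuners originate with Morse \cite{Morse}. Discrete-time versions of the Heavy Ball (HB) and Nesterov (NA) methods that are stable for time-varying regressors were studied in \cite{Gaudio,CA}. Cui and Annaswamy \cite{CA} proved that both converge exponentially under persistent excitation, a property they call accelerated learning. If $\epsilon$ is their normalized excitation constant, the exponent they certify for the parameter error is less than $\epsilon^2/12$ per window. Later work treats recorded data \cite{LT}, time-varying gain matrices \cite{CA23}, and stochastic excitation \cite{JZG}. Each of these results is a guarantee for a given law. The closest converse is due to Chitour, Mason and Prandi \cite{CMP}, who found the worst-case rate of continuous-time gradient flows up to a factor depending on the dimension. It leaves open what other laws can do.

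The optimization literature gives no clear prediction. Momentum improves an exponent $\mu$ to order $\sqrt\mu$ for a fixed quadratic \cite{Polyak}, and over-relaxation does the same for projections that alternate between two fixed subspaces \cite{FG}. On the other hand, gradient descent is exactly optimal when only a restricted secant inequality and an error bound are assumed \cite{GGIM}. Persistent excitation differs from all of these settings, since it constrains overlapping sums of Hessians, each of which may be singular.

We answer the question for all tuners that fix the contribution of a sample when it arrives. This class allows any order, any gain schedule, and any number of gradient evaluations per sample. We find the exact minimax convergence factor and a tuner attaining it. Under the hypothesis of \cite{CA}, this tuner has exponent at least $3\epsilon^2$ per window, while for even window lengths no tuner can guarantee more than $4\epsilon^2+O(\epsilon^4)$. A version that needs only the window length converts weak excitation into learning at the best possible rate, and its order cannot be reduced. High-order tuning thus has a strict worst-case advantage over every constant-gain gradient law, but the advantage is a factor of about $1.2$ for long windows.

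The main difficulty is to use all overlapping windows without loss. We assign one quadratic inequality to each window and choose the tuner so that the cross terms cancel when the inequalities are added. The unfinished windows then form a Lyapunov function. Designing a method from the multipliers of its own proof is an idea from performance estimation \cite{DT}. The matching lower bound uses regressors whose unexcited direction is a rescaled martingale. It is an analogue of the linear-span lower bounds of convex optimization \cite{Nesterov}.

Section \ref{sec:ps} states the problem. Section \ref{sec:one} finds the optimal rate, Section \ref{sec:two} treats unknown excitation and single outputs, and Section \ref{sec:three} determines the order required. Examples and conclusions follow in Sections \ref{sec:ex} and \ref{sec:con}.

\section{Problem Statement}\label{sec:ps}

Consider the regression
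\begin{equation}
y_k=\phi_k^\top\theta^*,\qquad \phi_k\in\R^{n\times m},\qquad \|\phi_k\|\le1,\qquad k\ge1,
\end{equation}
with $n$ unknown parameters and $m$ outputs. Norms are Euclidean or spectral, and the regressors are an arbitrary exogenous sequence. The regression of \cite{CA} is the case $m=1$, after each sample is divided by $\sqrt{1+\|\phi_k\|^2}$. We write $\theta_k$ for the estimate after $k$ samples and $\tilde\theta_k=\theta_k-\theta^*$. Normalized gradient descent becomes
\begin{equation}\label{eq:gd}
\theta_k=\theta_{k-1}-\alpha\phi_k(\phi_k^\top\theta_{k-1}-y_k),\qquad 0<\alpha<2.
\end{equation}
Fix a window length $T\ge2$, and let
\begin{equation}\label{eq:cT}
c_T=\frac{3T}{T^2-1}=\Big(\frac1{T^2}\sum_{i,j=1}^T|i-j|\Big)^{-1}.
\end{equation}

\begin{definition}
The excitation at time $k\ge T$ is
\[
\mu_k=\lambda_{\min}\Big(\frac1T\sum_{i=k-T+1}^k\phi_i\phi_i^\top\Big).
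\]
The regressors are persistently exciting (PE) with level $\mu$ if $\mu_k\ge\mu$ for all $k\ge T$.
\end{definition}

For $m=1$, the hypothesis of \cite{CA} gives, after normalization,
\begin{equation}\label{eq:l1}
\frac1T\sum_{i=k-T+1}^k|\phi_i^\top w|\ge\epsilon\qquad\text{for all $k\ge T$ and all unit vectors $w$}.
\end{equation}
By the Cauchy--Schwarz inequality, this implies PE with level $\epsilon^2$.

\begin{definition}
A \emph{one-pass tuner} is an estimator of the form
\begin{equation}\label{eq:onepass}
\theta_k=\theta_0+\sum_{j=1}^k\phi_j u_{k,j},
\end{equation}
where $u_{k,j}\in\R^m$ is an arbitrary function of $k$, $j$, $\theta_0$ and the first $j$ samples.
\end{definition}

Suppose a law stores any number of estimates, all initialized at $\theta_0$. Suppose that at time $k$ it forms affine combinations of them with prescribed scalar weights and adds vectors in the range of $\phi_k$, which may depend nonlinearly on all available data. By induction, such a law is one-pass. This covers \eqref{eq:gd}, HB and NA with any gain schedules, and tuners of every higher order. It does not cover matrix gains, data-dependent momentum weights, or the reuse of stored regressors.

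\begin{definition}\label{def:c}
A number $c>0$ is admissible for a tuner if there are $C,\delta>0$ such that
\begin{equation}\label{eq:adm}
\|\tilde\theta_k\|\le C\exp\Big(-c\sum_{j=T}^k\mu_j\Big)\|\tilde\theta_0\|
\end{equation}
for all $k$, $\theta_0$, $\theta^*$ and all regressors with $\sup_j\mu_j\le\delta$. The \emph{learning constant} of the tuner is the supremum of the admissible numbers, or zero if there are none.
\end{definition}

We take $n=2$ and $m=1$ in Definition \ref{def:c}, because our obstructions already occur there. Our guarantees of the form \eqref{eq:adm} hold in all dimensions with the same constants.

\section{Main Result 1: The Optimal Rate and an Optimal Tuner}\label{sec:one}

The HB and NA algorithms extrapolate from their last two iterates. The optimal tuner instead averages its last $T-1$ iterates and takes one normalized gradient step from the average. Its weights come from the Kac--Murdock--Szeg\H{o} matrix $K(\rho)=(\rho^{|i-j|})_{i,j=1}^T$ \cite{KMS}.

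Let $0<\mu<1-1/T$ and $\Lambda=T(1-\mu)$. By the Perron--Frobenius theorem, $\lambda_{\max}(K(\rho))$ increases strictly from $1$ to $T$ on $[0,1]$. Hence a unique $\rho\in(0,1)$ satisfies
\begin{equation}\label{eq:rho}
\lambda_{\max}(K(\rho))=\Lambda.
\end{equation}
Let $t$ be the corresponding positive unit eigenvector, and define
\begin{equation}\label{eq:h}
\eta_j=\sum_{i=1}^{T-j}t_it_{i+j},\qquad h_j=\frac{2\eta_j\rho^j}{\Lambda-1},\qquad 1\le j\le T-1.
\end{equation}
The $h_j$ are positive. They sum to one because $\Lambda=t^\top K(\rho)t=1+2\sum_j\eta_j\rho^j$. With $\theta_k=\theta_0$ for $k<0$, the tuner is
\begin{equation}\label{eq:opt}
\begin{split}
\vartheta_k&=\sum_{j=1}^{T-1}h_j\theta_{k-j},\\
\theta_k&=\vartheta_k-\Lambda\phi_k\big[(\Lambda-1)I+\phi_k^\top\phi_k\big]^{-1}(\phi_k^\top\vartheta_k-y_k).
\end{split}
\end{equation}

\begin{theorem}\label{th:1}
Let $T\ge2$ and $0<\mu<1-1/T$, and let $\rho$ satisfy \eqref{eq:rho}.

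(i) For all $n,m$ and all regressors, the one-pass tuner \eqref{eq:opt} satisfies $\|\tilde\theta_k\|\le\|\tilde\theta_0\|$.

(ii) If the regressors are PE with level $\mu$, it satisfies
\[
\|\tilde\theta_k\|\le\frac1{t_1}\sqrt{\frac{\Lambda(T-1)}{\Lambda-1}}\;\rho^{\,k-T+1}\|\tilde\theta_0\|.
\]

(iii) Let $n\ge T$ and $m=n-1$. For every one-pass tuner, every $\theta_0,\theta^*$ and every $k$, there are regressors, PE with level $\mu$, for which $\|\tilde\theta_k\|\ge\rho^k\|\tilde\theta_0\|$.
\end{theorem}

Parts (ii) and (iii) identify $\rho$ as the best convergence factor that holds in all dimensions. Steps 1 and 4 of the proof are stated in a general form for later use.

\begin{proof}
Write $A_k=\phi_k\phi_k^\top$ and $Q_k=I-A_k$, so that $0\preceq Q_k\preceq I$.

\textbf{Step 1: A dual form of excitation.} Let $J\subseteq\{k-T+1,\dots,k\}$ with $k\ge T$. For any vectors $w_i$,
\begin{equation}\label{eq:dual}
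\Big\|\sum_{i\in J}Q_iw_i\Big\|^2\le T(1-\mu_k)\sum_{i\in J}w_i^\top Q_iw_i.
\end{equation}
Indeed, let $s=\sum_JQ_iw_i$. The Cauchy--Schwarz inequality gives
\[
\|s\|^4=\Big(\sum_Js^\top Q_iw_i\Big)^2\le\Big(\sum_Js^\top Q_is\Big)\Big(\sum_Jw_i^\top Q_iw_i\Big),
\]
and $\sum_JQ_i\preceq T(1-\mu_k)I$.

\textbf{Step 2: The error equation.} Put $x_k=\tilde\theta_k$, $\bar x_k=\sum_jh_jx_{k-j}$, and
\[
w_k=(\Lambda-1)\big[(\Lambda-1)I+A_k\big]^{-1}\bar x_k.
\]
The update \eqref{eq:opt} reads $x_k=\bar x_k-\Lambda A_k[(\Lambda-1)I+A_k]^{-1}\bar x_k$. Therefore
\begin{equation}\label{eq:err}
x_k=Q_kw_k,\qquad \Lambda w_k=x_k+(\Lambda-1)\bar x_k.
\end{equation}
We have $\|x_k\|\le\|w_k\|\le\|\bar x_k\|\le\sum_jh_j\|x_{k-j}\|$, and (i) follows by induction. The number $q_k=w_k^\top Q_kw_k=x_k^\top w_k$ satisfies
\begin{equation}\label{eq:q}
\|x_k\|^2\le q_k\le\|x_0\|^2.
\end{equation}
Let $X_k=\rho^{-k}x_k$ and $R_k=\rho^{-2k}q_k$. Multiplying the second equation in \eqref{eq:err} by $\rho^{-2k}x_k^\top$ gives
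\begin{equation}\label{eq:cancel}
\Lambda R_k=\|X_k\|^2+2\sum_{j=1}^{T-1}\eta_jX_k^\top X_{k-j}.
\end{equation}

\textbf{Step 3: The Lyapunov function.} For $0\le l\le\min\{k,T\}$, define
\[
D_k^l=\Lambda\sum_{i=1}^lt_i^2R_{k-l+i}-\Big\|\sum_{i=1}^lt_iX_{k-l+i}\Big\|^2,
\]
and for $k\ge T-1$ let $V_k=\sum_{l=1}^{T-1}D_k^l$. For $k\ge T$ and $1\le l\le T$,
\[
D_k^l-D_{k-1}^{l-1}=t_l^2\big(\Lambda R_k-\|X_k\|^2\big)-2\sum_{i<l}t_it_lX_k^\top X_{k-l+i}.
\]
By \eqref{eq:cancel}, the right-hand sides sum to zero over $l=1,\dots,T$. Thus
\begin{equation}\label{eq:lyap}
V_k=V_{k-1}-D_k^T.
\end{equation}
The indices in $D_k^l$ lie in a single window. Under PE, applying \eqref{eq:dual} to the vectors $t_i\rho^{-(k-l+i)}w_{k-l+i}$ shows that $D_k^l\ge0$. Using \eqref{eq:q} at both ends, we obtain for $k\ge T-1$
\[
t_1^2(\Lambda-1)\|X_k\|^2\le D_k^1\le V_k\le V_{T-1}\le\Lambda(T-1)\rho^{-2(T-1)}\|x_0\|^2.
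\]
This proves (ii) for $k\ge T-1$. For smaller $k$ it follows from (i).

\textbf{Step 4: A lower bound for all one-pass tuners.} Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, and choose a unit vector $v_0$ with $\tilde\theta_0=\|\tilde\theta_0\|v_0$. Suppose that the regressor $\phi_k$ and a unit vector $v_k$ are functions of $\sigma_1,\dots,\sigma_k$ such that
\begin{equation}\label{eq:mart}
\phi_k^\top v_k=0,\qquad \E[v_k\mid\sigma_1,\dots,\sigma_{k-1}]=\rho_kv_{k-1},
\end{equation}
with deterministic $\rho_k$. In \eqref{eq:onepass}, the term $\phi_ju_{k,j}$ depends only on $\sigma_1,\dots,\sigma_j$. Conditioning on these signs gives
\[
\E[v_k^\top\phi_ju_{k,j}]=\rho_{j+1}\cdots\rho_k\,\E[v_j^\top\phi_ju_{k,j}]=0.
\]
Every one-pass tuner therefore satisfies
\begin{equation}\label{eq:lower}
\E\|\tilde\theta_k\|\ge\E[v_k^\top\tilde\theta_k]=\rho_1\cdots\rho_k\|\tilde\theta_0\|.
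\end{equation}

\textbf{Step 5: The extremal regressors.} Since $n\ge T$, we can choose a unit vector $\zeta_k$, as a function of the previous signs, that is orthogonal to every $v_j$ with $\max\{0,k-T+1\}\le j<k$. Set
\[
v_k=\rho v_{k-1}+\sqrt{1-\rho^2}\,\sigma_k\zeta_k,
\]
and let the columns of $\phi_k$ be an orthonormal basis of $v_k^\perp$. Then \eqref{eq:mart} holds with $\rho_k=\rho$. By induction, $v_i^\top v_j=\rho^{|i-j|}$ whenever $|i-j|<T$. The vectors $v_i$ in any window thus have Gram matrix $K(\rho)$, so $\sum v_iv_i^\top$ has largest eigenvalue $\Lambda$. As $A_i=I-v_iv_i^\top$, every window has excitation $1-\Lambda/T=\mu$, for every choice of signs. Some choice attains at least the mean in \eqref{eq:lower}, proving (iii).
\end{proof}

\begin{remark}
Testing $K(\rho)$ on the all-ones vector $\one$ and using Jensen's inequality gives $1-\mu\ge T^{-2}\sum\rho^{|i-j|}\ge\rho^{1/c_T}$. Also, $\lambda_{\max}(K(\rho))$ has derivative $T/c_T$ at $\rho=1$. Hence, for fixed $T$,
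\begin{equation}\label{eq:asym}
\rho\le(1-\mu)^{c_T},\qquad -\log\rho=c_T\mu+O(\mu^2).
\end{equation}
An exponent of order $\sqrt\mu$ is therefore impossible. All momentum coefficients of the optimal tuner are negative, since
\[
\vartheta_k=\theta_{k-1}-\sum_{j=1}^{T-2}\Big(\sum_{i>j}h_i\Big)(\theta_{k-j}-\theta_{k-j-1}).
\]
Requiring $\|\phi_k\|<1$ does not improve the optimal factor. Scaling the regressors by a number close to one changes $\mu$ only slightly and leaves \eqref{eq:lower} intact.
\end{remark}

\section{Main Result 2: Unknown Excitation and a Single Output}\label{sec:two}

The tuner \eqref{eq:opt} uses the level $\mu$, and the extremal regressors have several outputs when $T>2$. Both features disappear when learning is measured against accumulated excitation. We take the limiting parameters $\rho=1$, $\Lambda=T$ and $t_i=T^{-1/2}$ in \eqref{eq:h} and \eqref{eq:opt}, and call the result the \emph{triangular tuner}. For $m=1$ it is
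\begin{equation}\label{eq:tri}
\vartheta_k=\sum_{j=1}^{T-1}\frac{2(T-j)}{T(T-1)}\theta_{k-j},\qquad
\theta_k=\vartheta_k-\frac{T\phi_k(\phi_k^\top\vartheta_k-y_k)}{T-1+\|\phi_k\|^2}.
\end{equation}

\begin{theorem}\label{th:2}
(i) For all $n,m$, all regressors and all $k\ge T$, the triangular tuner satisfies
\[
\|\tilde\theta_{k+1}\|\le2\exp\Big(-c_T\sum_{j=T}^k\frac{\mu_j}{(1+\sqrt{6\mu_j})^2}\Big)\|\tilde\theta_0\|.
\]

(ii) Its learning constant is $c_T$, and no one-pass tuner has a larger one.

(iii) Let $T$ be even, $n=2$, $m=1$ and $0<\epsilon<1/2$. For every one-pass tuner, every $\theta_0,\theta^*$ and every $k$, there are regressors satisfying \eqref{eq:l1} for which $\|\tilde\theta_k\|\ge(1-4\epsilon^2)^{k/T}\|\tilde\theta_0\|$.
\end{theorem}

By (iii), Theorem \ref{th:1} and \eqref{eq:asym}, the best factor per window under \eqref{eq:l1} lies between $1-4\epsilon^2$ and $(1-\epsilon^2)^3$ for even $T$.

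\begin{proof}
\textbf{(i)} Equations \eqref{eq:err}--\eqref{eq:lyap} were derived without PE, and they hold for the limiting parameters. Let $e_i=q_i-\|x_i\|^2\ge0$. Then
\begin{equation}\label{eq:Dl}
D_k^l=\sum_{i=k-l+1}^k\big(\|x_i\|^2+e_i\big)-\frac1T\Big\|\sum_{i=k-l+1}^kx_i\Big\|^2\ge\Big(1-\frac lT\Big)\sum_{i=k-l+1}^k\|x_i\|^2.
\end{equation}
In particular $V_k\le V_{k-1}$. Suppose $\mu_k>0$, and let $\hat x$ be the mean of the $x_i$ over the window ending at $k$. With sums taken over this window,
\[
D:=D_k^T=\sum_i\big(\|x_i-\hat x\|^2+e_i\big),\qquad \sum_iq_i=T\|\hat x\|^2+D.
\]
Inequality \eqref{eq:dual} gives $T\|\hat x\|^2\le(1-\mu_k)(T\|\hat x\|^2+D)$, and so $T\|\hat x\|^2\le D/\mu_k$.

By \eqref{eq:Dl}, $V_{k-1}$ is a positive semidefinite quadratic form in the pairs $(x_i,\sqrt{e_i})$ of this window, so its square root is a seminorm. Split each pair as $(\hat x,0)+(x_i-\hat x,\sqrt{e_i})$. On the first part the form equals
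\[
\sum_{l=1}^{T-1}\Big(l-\frac{l^2}T\Big)\|\hat x\|^2=\frac{T\|\hat x\|^2}{2c_T}\le\frac D{2c_T\mu_k}.
\]
On the second part it is at most $(T-1)D$. Since $2c_T(T-1)\le6$, the triangle inequality gives $V_{k-1}\le(1+\sqrt{6\mu_k})^2D/(2c_T\mu_k)$. By \eqref{eq:lyap},
\[
V_k\le\exp\Big(-\frac{2c_T\mu_k}{(1+\sqrt{6\mu_k})^2}\Big)V_{k-1},
\]
which also holds when $\mu_k=0$.

From \eqref{eq:q} and \eqref{eq:Dl},
\[
V_{T-1}\le\frac{T(T-1)}2\|x_0\|^2,\qquad V_k\ge\sum_{j=1}^{T-1}\frac{(T-j)^2}{2T}\|x_{k+1-j}\|^2.
\]
The Cauchy--Schwarz inequality now yields
\[
\|x_{k+1}\|^2\le\Big(\sum_jh_j\|x_{k+1-j}\|\Big)^2\le\frac{8V_k}{T(T-1)},
\]
and these bounds together prove (i).

\textbf{(ii)} By (i), every positive $c<c_T$ is admissible for the triangular tuner. For the converse, consider
\begin{equation}\label{eq:plane}
v_k=(\cos\psi_k,\sin\psi_k)^\top,\qquad \phi_k=(-\sin\psi_k,\cos\psi_k)^\top,\qquad \tilde\theta_0=v_0,
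\end{equation}
with $|\psi_k-\psi_{k-1}|\le\tau$. The matrix defining $\mu_k$ has trace one. By the Cauchy--Binet formula, its determinant is $T^{-2}\sum_{i<j}\sin^2(\psi_i-\psi_j)$, with $i,j$ in the window. Hence, uniformly in $k$,
\begin{equation}\label{eq:muvar}
\mu_k=\frac1{T^2}\sum_{i<j}(\psi_i-\psi_j)^2+O(\tau^4).
\end{equation}
Take $\psi_k-\psi_{k-1}=\tau\sigma_k$. Then \eqref{eq:mart} holds with $\rho_k=\cos\tau$, and \eqref{eq:cT} gives $\E\mu_k=\tau^2/(2c_T)+O(\tau^4)$.

Let $c$ be admissible for a one-pass tuner, and let $\tau$ be small enough that all $\mu_k\le\delta$. The $\mu_j$ with $j$ in one residue class modulo $T$ are independent and identically distributed. For $k=NT+T-1$, we combine \eqref{eq:lower}, \eqref{eq:adm} and H\"older's inequality over the $T$ classes:
\[
\cos^k\tau\le C\,\E\exp\Big(-c\sum_{j=T}^k\mu_j\Big)\le C\big(\E e^{-cT\mu_T}\big)^N.
\]
Taking $N$th roots and letting $N\to\infty$ gives
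\[
1-\frac{T\tau^2}2\le1-\frac{cT\tau^2}{2c_T}+O(\tau^4).
\]
Letting $\tau\to0$ shows $c\le c_T$, proving (ii).

\textbf{(iii)} Use \eqref{eq:plane} with $\tau=\arcsin(2\epsilon)$. Let $\psi_k-\psi_{k-1}$ equal $\tau\sigma_k$ when $T/2$ divides $k$, and zero otherwise. Every window splits into $T/2$ pairs $(i,i+T/2)$ whose angles differ by $\pm\tau$. Since $|\sin a|+|\sin(a+\tau)|\ge\sin\tau$ for every $a$, condition \eqref{eq:l1} holds. The right-hand side of \eqref{eq:lower} is at least $(\cos\tau)^{2k/T}\|\tilde\theta_0\|$, for $\tilde\theta_0$ of any length along $v_0$. This proves (iii).
\end{proof}

\begin{remark}
Part (i) does not assume persistence. It gives convergence whenever $\sum_j\mu_j=\infty$, with a prefactor independent of $T$ and of the dimensions.
\end{remark}

\section{Main Result 3: The Order Required for Optimal Learning}\label{sec:three}

The triangular tuner stores $T-1$ estimates, whereas HB and NA store two. We now show that the extra order is necessary.

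A \emph{time-invariant linear tuner of order $r$} stores $r$ estimates, all initialized at $\theta_0$, and outputs a designated one. Let the rows of $Z_k\in\R^{r\times n}$ be their errors. We require only that, for $m=1$ and $\|\phi_k\|=1$,
\begin{equation}\label{eq:lti}
Z_k=M_0Z_{k-1}(I-\phi_k\phi_k^\top)+M_1Z_{k-1}\phi_k\phi_k^\top
\end{equation}
with fixed $r\times r$ matrices. Here $M_0\one=\one$, this eigenvalue is simple, and all other eigenvalues of $M_0$ and all eigenvalues of $M_1$ lie in the open unit disk.

Gradient descent has $r=1$, $M_0=1$ and $M_1=1-\alpha$. For the HB and NA algorithms of \cite{CA}, with filter gain $\beta$ and normalized gradient gain $\bar\gamma$,
\[
M_1=\begin{pmatrix}\chi&\beta\\-\bar\gamma\chi&1-\bar\gamma\beta\end{pmatrix},
\]
where $\chi=1-\beta$ for HB and $\chi=(1-\beta)(1-\bar\gamma\beta)$ for NA. Setting $\bar\gamma=0$ gives $M_0$. The eigenvalue conditions are $0<\beta<2$, $|\chi|<1$ and $0<\bar\gamma\beta<2(1+\chi)$, and they hold for all gains allowed in \cite{CA}. The triangular tuner has $r=T-1$, with $M_0$ primitive stochastic and $M_1$ nilpotent.

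Let $c_T^{\mathrm{GD}}$ be the supremum over $\alpha$ of the learning constant of \eqref{eq:gd}, and define
\[
F(\omega)=\frac{\sin^2(T\omega/2)}{T^2\sin^2(\omega/2)}.
\]

\begin{theorem}\label{th:3}
(i) A time-invariant linear tuner of order $r\le T-2$ has learning constant at most
\[
c_T\Big(1+\frac1{1400(r+1)^4}\Big)^{-1}.
\]
The least order that attains $c_T$ is therefore exactly $T-1$.

(ii) For $T\ge4$,
\[
\frac{324}{131}\cdot\frac{T-2}{T^2}\le c_T^{\mathrm{GD}}\le\frac{\tan(2/T)}{1-F(4/T)}.
\]
In particular, $1.18<c_T/c_T^{\mathrm{GD}}<1.22$ for all sufficiently large $T$.
\end{theorem}

Thus HB and NA are suboptimal for every $T\ge4$, by a margin that does not vanish as $T$ grows. To prove this, we show that a nearly optimal tuner must approximate one particular impulse response.

\begin{proof}
\textbf{Step 1: The spectrum of a window.} For a sequence $z_i$ with increments $d_i=z_i-z_{i-1}$, the variance over the window ending at $k$ is
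\begin{equation}\label{eq:var}
\begin{split}
\var_k(z)&=\frac1T\sum_i\|z_i\|^2-\Big\|\frac1T\sum_iz_i\Big\|^2=\frac1{T^2}\sum_{i<j}\|z_i-z_j\|^2\\
&=\frac1{T^2}\sum_{l,l'=1}^{T-1}\min\{l,l'\}\big(T-\max\{l,l'\}\big)\langle d_{k-T+1+l},d_{k-T+1+l'}\rangle.
\end{split}
\end{equation}
Let $B=\binom{T+1}3=T^2/(2c_T)$. Set $\kappa_j^*=B^{-1}\binom{T+1-j}3$ for $0\le j\le T-2$, and $\kappa_j^*=0$ for larger $j$. Since $\sum_{l=1}^{T-1-j}l(T-j-l)=\binom{T+1-j}3$, the coefficients in \eqref{eq:var} with $l'-l=j$ sum to $\kappa_j^*/(2c_T)$. Taking $z_l=e^{\mathrm il\omega}$ shows that
\begin{equation}\label{eq:W}
W(\omega):=\frac1{2c_T}\Big(1+2\sum_{j\ge1}\kappa_j^*\cos j\omega\Big)=\frac{1-F(\omega)}{4\sin^2(\omega/2)}.
\end{equation}

\textbf{Step 2: A necessary frequency condition.} Choose $\ell$ with $\ell^\top M_0=\ell^\top$ and $\ell^\top\one=1$, and let $\kappa_j=\ell^\top M_1^j\one$. We claim that every admissible $c$ satisfies
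\begin{equation}\label{eq:freq}
P(\omega):=1+2\sum_{j\ge1}\kappa_j\cos j\omega\ge2cW(\omega)\qquad\text{for all }\omega.
\end{equation}
By continuity and symmetry, we may assume that $\omega\in(0,\pi)$ and that $d_k=\cos k\omega$ has an integer period $p$. Use \eqref{eq:plane} with $\psi_k-\psi_{k-1}=\tau d_k$. The mean of $d_kd_{k-j}$ over a period is $\frac12\cos j\omega$. By \eqref{eq:muvar} and Step 1, the mean of $\mu_k$ is $\frac12\tau^2W(\omega)+O(\tau^4)$.

In the coordinates $a_k=Z_kv_k$ and $b_k=Z_k\phi_k$, equation \eqref{eq:lti} becomes
\begin{align*}
a_k&=M_0\big(a_{k-1}\cos\tau d_k+b_{k-1}\sin\tau d_k\big),\\
b_k&=M_1\big(b_{k-1}\cos\tau d_k-a_{k-1}\sin\tau d_k\big).
\end{align*}
At $\tau=0$, the transition matrix over one period is $\operatorname{diag}(M_0^p,M_1^p)$. It has the simple dominant eigenvalue $1$, with eigenvector $(\one,0)$. For small $\tau$, it therefore has a simple dominant eigenvalue $\nu(\tau)$ and an eigenvector normalized by $\ell^\top a_0=1$, both real analytic in $\tau$.

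Along the solution starting at this eigenvector, $a_k=\one+O(\tau)$ and $b_k=O(\tau)$ for $0\le k\le p$. Since $b_p=\nu b_0$, the first-order term of $b_k$ is the periodic solution of its recursion. Thus
\[
b_k=-\tau\sum_{j\ge1}d_{k+1-j}M_1^j\one+O(\tau^2),\qquad
\ell^\top(a_k-a_{k-1})=-\tau^2\Big(\frac{d_k^2}2+\sum_{j\ge1}\kappa_jd_kd_{k-j}\Big)+O(\tau^3).
\]
Summing over a period gives $\nu=1-\frac14p\tau^2P(\omega)+O(\tau^3)$.

The tuner itself starts at $(a_0,b_0)=(\one,0)$. As $\tau\to0$, the component of this state along the dominant eigenvector tends to one, and so does each entry of the $a$-part of that eigenvector. Hence, for fixed small $\tau$, we have $\|\tilde\theta_{Np}\|\ge\nu^N/2$ for all large $N$. Comparison with \eqref{eq:adm} gives
\[
\nu\le\exp\Big(-\frac12cp\tau^2W(\omega)+O(\tau^4)\Big),
\]
and letting $\tau\to0$ proves \eqref{eq:freq}.

\textbf{Step 3: The rank obstruction.} Let $\lambda=c/c_T$. The function $P-2cW$ is nonnegative and has mean $1-\lambda$. Its Fourier coefficients therefore satisfy
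\begin{equation}\label{eq:close}
|\kappa_j-\lambda\kappa_j^*|\le1-\lambda,\qquad j\ge0.
\end{equation}
Let $s$ be the largest integer with $(4s-3)(r+1)\le T-1$, and let $L=4s-3$. Since $r\le T-2$, we have $s\ge1$, and maximality gives $T\le5s(r+1)$. Define $(\nabla\kappa)_j=\kappa_j-\kappa_{j+s}$.

The number $B\kappa_j^*$ is the coefficient of $z^{T-2-j}$ in $(1-z)^{-4}$. Hence $B(\nabla^4\kappa^*)_j$ is the same coefficient in $(1+z+\dots+z^{s-1})^4$. So $\nabla^4\kappa^*$ is supported on the $L$ indices $T-1-L\le j\le T-2$ and has sum $s^4/B$. At one of these indices $j_0\ge rL$, it takes a value
\[
b\ge\frac{s^4}{LB}\ge\frac{3s^3}{2T^3}\ge\frac3{250(r+1)^3}.
\]
Consider the $(r+1)\times(r+1)$ matrix
\[
H_{il}=(\nabla^4\kappa)_{j_0+(i+l-r)L}=\big(\ell^\top M_1^{iL}\big)M_1^{j_0-rL}(I-M_1^s)^4\big(M_1^{lL}\one\big),\qquad 0\le i,l\le r.
\]
It factors through $\R^r$, so it is singular. The matrix $H^*$ formed in the same way from $\kappa^*$ has $b$ on the antidiagonal and zero elsewhere, so all its singular values equal $b$. By \eqref{eq:close},
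\[
\lambda b\le\|H-\lambda H^*\|\le16(r+1)(1-\lambda).
\]
Thus $1/\lambda\ge1+3/(4000(r+1)^4)$. Together with Theorem \ref{th:2}, this proves (i).

\textbf{Step 4: The upper bound for gradient descent.} Here $\kappa_j=\sigma^j$ with $\sigma=1-\alpha$. For $0<\omega<\pi$,
\[
P(\omega)=\frac{1-\sigma^2}{1-2\sigma\cos\omega+\sigma^2}\le\frac1{\sin\omega},
\]
because $(1-\sigma^2)\sin\omega+2\sigma\cos\omega\le1+\sigma^2$. By \eqref{eq:W} and \eqref{eq:freq}, $c\le\tan(\omega/2)/(1-F(\omega))$. Take $\omega=4/T$.

\textbf{Step 5: The lower bound for gradient descent.} Let $\alpha=4/T\le1$ and $\Gamma=131/81$. We first show that
\begin{equation}\label{eq:Gamma}
W(\omega)\,|1-(1-\alpha)e^{\mathrm i\omega}|^2=(1-F(\omega))\Big(1-\alpha+\frac{\alpha^2}{4\sin^2(\omega/2)}\Big)\le\Gamma.
\end{equation}
Let $0<\omega\le\pi$ and $u=T\omega/2$. We have $F(\omega)\ge\sin^2u/u^2$ and $\sin^{-2}(\omega/2)\le1+4/\omega^2$. The left-hand side is therefore at most $(1-\sin^2u/u^2)(1+4/u^2)$. For $u^2\ge7$ this is at most $11/7<\Gamma$. For $u^2\le7$,
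\[
\frac{\sin u}u\ge1-\frac{u^2}6+\frac{u^4}{120}-\frac{u^6}{5040}\ge\Big(1-\frac{u^2}{12}\Big)^2.
\]
With $v=u^2/12\le7/12$, it remains to bound $f(v)=(1-(1-v)^4)(1+1/(3v))$. Since $f''(v)=-\frac23(2-3v)(7-6v)<0$, the function lies below its tangent at $1/3$. Hence $f(v)\le\frac{130}{81}-\frac1{27}(v-\frac13)\le\Gamma$, which proves \eqref{eq:Gamma}.

For the law \eqref{eq:gd}, put
\[
x_k=\tilde\theta_k,\quad g_k=A_kx_{k-1},\quad z_k=Q_kx_{k-1},\quad e_k=g_k^\top z_k\ge0,\quad q_k=x_{k-1}^\top z_k=\|z_k\|^2+e_k.
\]
Then
\begin{equation}\label{eq:gdid}
z_k-z_{k-1}=(1-\alpha)g_{k-1}-g_k,\qquad \|x_{k-1}\|^2-\|x_k\|^2=2\alpha e_k+\alpha(2-\alpha)\|g_k\|^2.
\end{equation}
With sums taken over the window ending at $k$, inequality \eqref{eq:dual} gives
\begin{equation}\label{eq:E}
E_k:=\var_k(z)+\frac1T\sum_ie_i\ge\frac{\mu_k}T\sum_iq_i.
\end{equation}
Fix a block $k_0<k\le k_1$, and let $\Delta=\|x_{k_0}\|^2-\|x_{k_1}\|^2$. Extend this piece of trajectory to all integers by taking zero regressors outside the block. By Step 1, Parseval's identity, \eqref{eq:Gamma} and \eqref{eq:gdid}, we have $\sum_{k\in\mathbb Z}\var_k(z)\le\Gamma\sum_k\|g_k\|^2$. With $c_0=\alpha(2-\alpha)/(2\Gamma)\le\alpha$, it follows that
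\[
2c_0\sum_{k=k_0+T}^{k_1}E_k\le\Delta.
\]
Within the block, $q_i=\|x_{i-1}\|^2-e_i-\|g_i\|^2\ge\|x_{k_0}\|^2-2\Delta/\alpha$. Let $S=\sum_{k=k_0+T}^{k_1}\mu_k$. Then \eqref{eq:E} gives $2c_0S(\|x_{k_0}\|^2-2\Delta/\alpha)\le\Delta$, and hence
\[
\|x_{k_1}\|\le\exp\Big(-\frac{c_0S}{1+4S}\Big)\|x_{k_0}\|.
\]
Now cut $\{1,\dots,k\}$ into blocks at the points of one residue class modulo $N>T$. Each window is cut for at most $T-1$ of the $N$ classes. For some class, the uncut windows therefore carry a fraction at least $1-T/N$ of $\sum_{j=T}^k\mu_j$. Each block has $S\le N\delta$, so $c_0(1-T/N)/(1+4N\delta)$ is admissible. Letting $\delta\to0$ and then $N\to\infty$ gives
\[
c_T^{\mathrm{GD}}\ge c_0=\frac{324(T-2)}{131\,T^2}.
\]
Finally, $Tc_T\to3$, while $T$ times the two bounds in (ii) tend to $324/131>2.47$ and $8/(4-\sin^22)<2.53$. This completes the proof of (ii).
\end{proof}

\begin{remark}
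Condition \eqref{eq:freq} plays the role of a Bode sensitivity integral. The function $P$ has mean one for every tuner, so faster learning at one frequency costs speed at another. The triangular tuner is optimal because its $P$ is proportional to $W$. The larger speed-ups that HB and NA may show in simulations such as those of \cite{CA} concern particular regressors and a particular gradient gain, and are consistent with these worst-case bounds.
\end{remark}

\section{Examples}\label{sec:ex}

For $T=2$, equation \eqref{eq:rho} gives $\rho=1-2\mu$. The tuner \eqref{eq:opt} is then a normalized gradient law, and Theorem \ref{th:1} (iii) applies with two parameters and one output. No high-order tuner improves on it.

For $T=3$, solving the eigenvalue equation gives
\[
\rho=\frac{2-3\mu}{\sqrt{4-3\mu}},\qquad h_1=\frac4{6-3\mu},\qquad h_2=\frac{2-3\mu}{6-3\mu}.
\]
The optimal tuner takes its gradient step from $\theta_{k-1}-h_2(\theta_{k-1}-\theta_{k-2})$. This has the form of Nesterov's method, with a momentum coefficient that tends to $-1/3$ as the excitation weakens.

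\section{Conclusion}\label{sec:con}

Under persistent excitation, the best dimension-free convergence factor of a one-pass tuner is given by the eigenvalue equation \eqref{eq:rho}, and it is attained by averaging the last $T-1$ estimates before each gradient step. The best learning constant is $3T/(T^2-1)$. Among time-invariant linear tuners it requires order $T-1$, and for long windows it is about one fifth larger than that of gradient descent. Larger worst-case gains require leaving the one-pass class, for example through matrix gains or stored regressors. We have not determined the exact factor for a single output at a prescribed uniform level when $T>2$. For even $T$, our bounds place the weak-excitation exponent per window between $3\epsilon^2$ and $4\epsilon^2$ to leading order, and closing this gap remains open.

\end{document}
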